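# Lipschitz classification of solid prox-regular sets in Hilbert space, with applications to stability and equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the bounded uniformly prox-regular subsets of an infinite dimensional Hilbert space that are solid, meaning that near each point and at each small scale they contain a ball of proportional radius. Two such sets are bi-Lipschitz homeomorphic if and only if they are homotopy equivalent through uniformly continuous maps and homotopies. The classification also covers the parallel surfaces of bounded uniformly prox-regular sets. In particular, the closed unit ball is bi-Lipschitz homeomorphic to the unit sphere. We deduce that two bounded solid $r$-prox-regular sets at Hausdorff distance less than $r$ are bi-Lipschitz homeomorphic, and that every such set has a Lipschitz involution without approximate fixed points.

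*2020 Mathematics Subject Classification.* 49J52, 46B80, 57N20, 47H10.

*Key words and phrases.* Uniform prox-regularity, distance function, bi-Lipschitz homeomorphism, Hilbert manifold, generalized equilibrium.

## 1. Introduction

In [5], Bounkhel and Jofré studied the behaviour of uniformly prox-regular sets [6, 19] under operations and limits. They obtained such sets as level sets of lower-$C^2$ functions, observed that they are neighbourhood retracts, and used the Euler characteristic of compact ones to study equilibria. In infinite dimension, compactness excludes every set with an interior point. This raises two questions. What is the structure of prox-regular sets with interior, and how much of it is stable under perturbation?

The topological answer is classical. After the work of Keller [10] on compact convex sets, Klee [11] proved that the Hilbert ball is homeomorphic to its sphere. Henderson and Schori [9] proved that Hilbert manifolds are classified by homotopy type. These homeomorphisms carry no uniform estimates, whereas uniform prox-regularity is a metric condition. In the Lipschitz category it is known that the sphere is a retract of the ball [18, 4], and that noncompact closed convex sets fail the approximate fixed point property [14]. Whether the Hilbert ball and sphere are even uniformly homeomorphic is left open in [3, Chapter 9], and we know of no published solution. For the finite dimensional structure theory see [15, 20].

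We prove that, for bounded solid uniformly prox-regular sets in an infinite dimensional Hilbert space, the uniform homotopy type is a complete bi-Lipschitz invariant (Theorem 5.2). The theorem includes parallel surfaces, so the ball and the sphere are its simplest instance.

Several ingredients are borrowed:

- the parallel transport map, from submanifold geometry [21];
- coordinate insertion and variable products, from Anderson and Schori [2];
- the tricks of Alexander [1] and Klee [12];
- the Eilenberg–Mazur swindle [16].

The difficulty is to keep Lipschitz constants bounded. For this we use parallel transport to split off from the space one sphere at every scale, and we arrange the swindle on a graph of bounded diameter.

Section 2 contains notation and known facts. In Section 3 we show that the sphere is a Lipschitz factor of the space. Section 4 transfers this to the level sets of the distance function, and Section 5 proves the classification. Sections 6 and 7 give the applications.

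## 2. Preliminaries

Throughout, $H$ is an infinite dimensional real Hilbert space, not necessarily separable. Its closed unit ball is $\mathbb B$ and its unit sphere is $\mathbb S$. We freely identify $H$ with Hilbert spaces of the same dimension, such as $H\times H$.

We write $P\cong Q$ if there is a bi-Lipschitz bijection between the metric spaces $P$ and $Q$. Unless stated otherwise, homotopies are Lipschitz on $P\times[0,1]$, and $f\simeq g$ means that $f$ and $g$ are homotopic. A *uniform homotopy equivalence* is a homotopy equivalence whose maps and homotopies are all uniformly continuous. The sign $\asymp$ means comparability up to constant factors.

Let $0<r<\infty$. A nonempty closed set $A$ is *uniformly $r$-prox-regular* if
$$\langle \xi,y-x\rangle\le \frac{\|\xi\|}{2r}\|y-x\|^2\qquad\text{for all }x,y\in A,\ \xi\in N^P(A;x),\tag{2.1}$$
where $N^P$ is the proximal normal cone.

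**Theorem 2.1** ([6, 19]). *Let $A$ be uniformly $r$-prox-regular. Every $x$ with $d_A(x)<r$ has a unique nearest point $p_A(x)$ in $A$, and $p_A$ is Lipschitz on $[d_A\le s]$ for each $s<r$. On $[0<d_A<r]$ the function $d_A$ is $C^1$, its gradient is $\nu(x)=(x-p_A(x))/d_A(x)$, and*
$$p_A\big(p_A(x)+t\nu(x)\big)=p_A(x)\qquad\text{for }0\le t<r.$$
*Conversely, a closed set $A$ is uniformly $r$-prox-regular if $d_A$ is $C^1$ on $[0<d_A<r]$.*

For $0<\delta<r$ we call $A_\delta:=[d_A\le\delta]$ a *parallel body* and $\Sigma:=[d_A=\delta]$ a *parallel surface* of $A$. Both are uniformly prox-regular, by Theorem 2.1. The body $A_\delta$ deformation retracts onto $A$ along segments. For $0<\eta<\min\{\delta,r-\delta\}$, the map
$$\Sigma\times[-\eta,\eta]\to\Sigma_\eta=[\,|d_A-\delta|\le\eta\,],\qquad (x,s)\mapsto x+s\nu(x),\tag{2.2}$$
is a bi-Lipschitz bijection.

**Definition 2.1.** A set $S$ is *solid* if there is $\alpha\in\,]0,1]$ such that $S\cap(x+t\mathbb B)$ contains a ball of radius $\alpha t$, for all $x\in S$ and $t\in\,]0,1]$.

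Bounded convex bodies are solid. So are all parallel bodies, and more generally all sets with a uniform interior cone condition.

We use the following standard facts.

**(L1)** (Kirszbraun's theorem [13]; see [3, Chapter 1].) A Lipschitz map from a subset of a Hilbert space into a closed ball of a Hilbert space extends to the whole space, with the same constant and with values in that ball.

**(L2)** If $g:H\to H$ has Lipschitz constant less than $1$, then $\mathrm{id}+g$ is a bi-Lipschitz bijection.

**(L3)** Suppose that $(z,x)\mapsto h_z(x)$ is Lipschitz and that the $h_z$ are bijections with uniformly Lipschitz inverses. Then the *shear* $(z,x)\mapsto(z,h_z(x))$ is a bi-Lipschitz bijection.

**(L4)** A map on $Z$ is Lipschitz if it is Lipschitz on $Z_0\subset Z$, is the identity off $Z_0$, and moves each $x\in Z_0$ by at most $C\,d(x,Z\setminus Z_0)$.

**(L5)** For $s,s'\ge0$ and $b,b'\in\mathbb S$ one has $\|sb-s'b'\|\asymp|s-s'|+s\|b-b'\|$. If $\gamma$ is Lipschitz on a bounded set $Z$, then $(t,tz)\mapsto t\gamma(z)$ is Lipschitz on the cone $\{(t,tz):t\ge0,\ z\in Z\}$.

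**Lemma 2.1.** *Let $A$ be bounded and uniformly $r$-prox-regular, and let $Z$ be a subset of a Hilbert space.*

(i) *Two Lipschitz maps $Z\to A$ at uniform distance less than $2r$ are homotopic.*

(ii) *Every uniformly continuous map $f:Z\to A$ is a uniform limit of Lipschitz maps into $A$.*

(iii) *Two bounded uniformly prox-regular sets that are uniformly homotopy equivalent are Lipschitz homotopy equivalent.*

*Proof.* For (i), apply $p_A$ to the linear homotopy.

For (ii), let $\omega$ be the modulus of continuity of $f$. On a maximal $\eta$-separated subset of $Z$, the Lipschitz constant $L$ of $f$ satisfies
$$L\eta\le\max\{\omega(\sqrt\eta),\sqrt\eta\operatorname{diam}A\}.$$
The extension given by (L1) is within $L\eta+\omega(\eta)$ of $f$. Compose it with $p_A$ and let $\eta\to0$.

For (iii), apply (ii) to the two maps and the two homotopies, and correct the ends of the homotopies by (i). □

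## 3. The sphere as a Lipschitz factor of the space

Fix $e\in\mathbb S$. The first lemma is a form of the Lipschitz contractibility of the sphere [18, 4]. We include a short proof.

**Lemma 3.1.** *There is a Lipschitz map $\phi:\mathbb S\to\mathbb S$ with $\phi(a)\perp e$ and $\|a+\phi(a)\|\ge1/5$ for all $a$.*

*Proof.* Write $H=\bigoplus_{n\ge0}H_n$, with each $H_n$ isometric to $H$ and $e\in H_0$. Let $q_n$ be the projection onto $H_0\oplus\dots\oplus H_n$, and put $q_{-1}=0$.

Choose a linear isometric embedding $J$ of the Hilbert tensor product $H\otimes H$ into $H$ that sends $\bigoplus_{\max(i,j)=n}H_i\otimes H_j$ into $H_{n+1}$. Put $\phi(a)=J(a\otimes a)$. Then $\|q_n\phi(a)\|=\|q_{n-1}a\|^2$. For the least $n$ with $\|q_na\|^2\ge1/2$ we get
$$\|q_n(a+\phi(a))\|\ge 2^{-1/2}-1/2>1/5.\qquad\square$$

**Lemma 3.2.** (i) *There are a set $M\subset H$ containing $0$ and a bi-Lipschitz bijection $M\times\mathbb S\to H$ that sends $(0,e)$ to $0$.*

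(ii) *There is a map $R$ from $H$ to the orthogonal group of $H$, Lipschitz in operator norm, with $R(a)a=e$ for $a\in\mathbb S$ and $R(x)=I$ for $\|x\|\ge2$.*

*Proof.* Let $\mathfrak k$ be the Hilbert space of skew-adjoint Hilbert–Schmidt operators on $H$. The space $G=L^2([0,1];\mathfrak k)$ is isometric to $H$. For $x\in G$, let $U_x$ be the path of orthogonal operators solving $U_x'=xU_x$, $U_x(0)=I$. Since $(U_y^{-1}U_x)'=U_y^{-1}(x-y)U_x$, we have
$$\sup_s\|U_x(s)-U_y(s)\|\le\|x-y\|.\tag{3.1}$$

Multiplication of paths makes $G$ a group, with
$$x*y=x+U_x\,y\,U_x^{-1},\qquad x^{-1}=-U_x^{-1}x\,U_x,\qquad U_{x*y}=U_xU_y.$$
By (3.1), inversion is Lipschitz on bounded sets, and
$$\|x*y-x'*y'\|\le(1+2\|y\|)\|x-x'\|+\|y-y'\|.\tag{3.2}$$
The constant in (3.2) does not depend on $x$ or $x'$.

For $a,b\in\mathbb S$ at angle $\theta<\pi$, put
$$\ell(a,b)=\frac{\theta}{\sin\theta}\big(\langle a,\cdot\rangle b-\langle b,\cdot\rangle a\big)\in\mathfrak k.$$
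Then $\exp(\ell(a,b))a=b$. The map $\ell$ is Lipschitz where $\|a+b\|\ge1/5$, because $\theta/\sin\theta$ is a smooth function of $\cos\theta\in\,]-1,1]$.

Let $\beta_0(a)\in G$ equal $2\ell(a,\phi(a))$ on $[0,1/2]$ and $2\ell(\phi(a),e)$ on $]1/2,1]$. Put $\beta(a)=\beta_0(e)^{-1}*\beta_0(a)$. Then $\beta$ is bounded and Lipschitz, $\beta(e)=0$, and $U_{\beta(a)}(1)a=e$.

Let $F(x)=U_x(1)^{-1}e$ and $M=F^{-1}(e)$. The map $(m,a)\mapsto m*\beta(a)$ from $M\times\mathbb S$ to $G$ has inverse
$$x\mapsto\big(x*\beta(F(x))^{-1},\,F(x)\big).$$
Both maps are Lipschitz by (3.1) and (3.2). This proves (i).

For (ii), extend $\beta$ by $0$ on $\{\|x\|\ge2\}$ and then to $H$ by (L1). Put $R(x)=U_{\beta(x)}(1)$. □

An *isotopy* is a homotopy consisting of uniformly bi-Lipschitz bijections. By (L3), the maps isotopic to the identity form a normal subgroup of the group of bi-Lipschitz bijections.

**Lemma 3.3.** *The flip $\sigma(a,b)=(b,a)$ of $\mathbb S\times\mathbb S$ is isotopic to the identity.*

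*Proof.* Identify $\mathbb S$ with $H\cup\{\infty\}$ by stereographic projection, with $e$ corresponding to $0$. Let $D_s\subset\mathbb S$ correspond to $s\mathbb B$. This chart is bi-Lipschitz on bounded sets. Hence bi-Lipschitz bijections and isotopies of $H$ or $H\times H$ that are the identity outside a bounded set induce ones of $\mathbb S$ or $\mathbb S\times\mathbb S$. Inversions in spheres centred at $0$ are bi-Lipschitz on $\mathbb S$.

*Step 1.* A bi-Lipschitz bijection $\psi$ that is the identity outside $D_1\times D_1$ is isotopic to the identity. Indeed, in the chart put $\psi_t(z)=t\psi(z/t)$ for $0<t\le1$ and $\psi_0=\mathrm{id}$. Apply (L5) to $\psi-\mathrm{id}$.

*Step 2.* There are $s>0$ and a bi-Lipschitz bijection $k$ with $k(\mathbb S\times D_s)\subset D_1\times D_1$. Using the chart in the second factor only, define the shears
$$k_1(a,w)=\big(a,\ w+\tfrac12(1-\|w\|)_+\,a\big),\qquad k_2(a,w)=(R(2w)a,\ w).$$
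Then $k=k_2k_1$ sends $(a,0)$ to $(e,a/2)$. Since $k$ is Lipschitz, any small $s$ works.

*Step 3.* On $H\times H$ the flip equals $\exp(\pi J)$, where $J$ is zero on the diagonal and is an orthogonal complex structure on the antidiagonal. Let $\vartheta$ be a Lipschitz function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty[$. The maps
$$\kappa_t(z)=\exp\big(t\pi\vartheta(\|z\|)J\big)z$$
form an isotopy, and $\psi=\kappa_1^{-1}\sigma$ is the identity on $D_1\times D_1$.

Therefore $k^{-1}\psi k$ is the identity on $\mathbb S\times D_s$. Conjugating it by the inversion $w\mapsto s^2w/\|w\|^2$ of the second factor gives a map that is the identity *outside* $\mathbb S\times D_s$. Conjugating that map by $k$ gives one that is the identity outside $D_1\times D_1$. By Step 1 and normality, $\psi$ is isotopic to the identity, and so is $\sigma$. □

**Theorem 3.1.** *There is a map $\Theta:H\times H\to H$ with $\Theta(x,0)=x$ such that*
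$$(x,w)\mapsto(\Theta(x,w),\|w\|)$$
*is a bi-Lipschitz bijection from $H\times H$ onto $H\times[0,\infty[$.*

*Proof.* Identify $H$ with the space of sequences $(x_j)_{j\in\mathbb Z}$ in $H$ such that $\sum4^{-j}\|x_j\|^2<\infty$. Applying Lemma 3.2(i) in every coordinate gives $H\cong M'\times X$ for some metric space $M'$, where
$$X=\Big\{a\in\mathbb S^{\mathbb Z}:\sum4^{-j}\|a_j-e\|^2<\infty\Big\},\qquad d(a,a')^2=\sum4^{-j}\|a_j-a_j'\|^2.$$
So it suffices to construct $\Theta:X\times H\to X$ with the corresponding properties.

Let $\sigma_t$ be an isotopy from the identity to the flip. Write $w\ne0$ as $\lambda b$, with $b\in\mathbb S$, $\lambda=2^{-j}(1-t/2)$, $j\in\mathbb Z$ and $t\in[0,1]$. Put $\Theta(a,0)=a$ and
$$\Theta(a,\lambda b)=(\dots,a_{j-1},\ \sigma_t(b,a_j),\ a_{j+1},a_{j+2},\dots).$$
Here the pair $\sigma_t(b,a_j)$ occupies positions $j$ and $j+1$, and the later entries are shifted by one place. The formulas for $(j,1)$ and $(j+1,0)$ agree, so $\Theta$ is well defined.

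For fixed $\lambda>0$ this is a bijection $X\times\mathbb S\to X$. With constants independent of $\lambda$ and $\mu$,
$$d\big(\Theta(a,\lambda b),\Theta(a',\lambda b')\big)\asymp d(a,a')+\lambda\|b-b'\|,$$
$$d\big(\Theta(a,\lambda b),\Theta(a,\mu b)\big)\le C|\lambda-\mu|.$$
The first estimate holds because the shift changes each weight by a factor of $4$. The second holds on each dyadic interval, since there only two entries of scale $2^{-j}$ move. It extends to all $\lambda,\mu>0$ by addition. It extends to $\mu=0$ because the entries before position $j$ are unchanged. These estimates and (L5) finish the proof. □

## 4. Stability of the level sets of the distance function under products

For $Z\subset H$ and a function $\lambda\ge0$ on $Z$, put
$$Z[\lambda]:=\{(x,w)\in Z\times H:\ \|w\|=\lambda(x)\}.$$

**Theorem 4.1.** *Let $A$ be uniformly $r$-prox-regular, let $0<\delta_1<\delta_2<r$, and put $\rho=\min\{\delta_2,\max\{\delta_1,d_A\}\}$. Let $\lambda:H\to[0,\infty[$ be bounded and Lipschitz, and let $\varepsilon>0$. Then there is a bi-Lipschitz bijection $h:H[\lambda]\to H$ such that*
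$$\rho(h(x,w))=\rho(x),\qquad \|h(x,w)-x\|\le\varepsilon\lambda(x).$$

*Proof.* Choose $\eta>0$ with $0<\delta_1-2\eta$ and $\delta_2+2\eta<r$. Put $W=[\delta_1-2\eta\le d_A\le\delta_2+2\eta]$. Extend $\nu$ from $W$ to a bounded Lipschitz map on $H$.

Write $H=H_1\oplus H_2$ with both summands isometric to $H$, and let $q_1,q_2$ be the projections. Choose a Lipschitz function $\chi:H\to[0,1]$ equal to $1$ where $\|q_1\nu\|\le3/5$ and to $0$ where $\|q_1\nu\|\ge4/5$. For $c>0$, rescaling $w$ gives $H[\lambda]\cong H[c\lambda]$. We show that, for small $c$,
$$H[c\lambda]\cong H[c\chi\lambda]\cong H[0]=H.$$

Let $(\alpha,\beta,q)$ be either $(c\lambda,c\chi\lambda,q_1)$ or $(c\chi\lambda,0,q_2)$. In both cases
$$x\in W\ \text{ and }\ \alpha(x)\ne\beta(x)\quad\Longrightarrow\quad\|q\nu(x)\|\ge3/5.\tag{4.1}$$
Put $q'=I-q$, $E=q'H$ and $v=q\nu/\max\{\|q\nu\|^2,1/4\}$. For $u\in E$, let $\tau_u$ be the time-one map of
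$$\dot x=u-\langle\nu(x),u\rangle v(x).$$
Then $\tau_{-u}=\tau_u^{-1}$ and $q'\tau_u(x)=q'x+u$. The trajectories have length at most $C\|u\|$. By Gronwall's lemma, $(u,x)\mapsto\tau_u(x)$ is Lipschitz for $\|u\|\le1$. Moreover, $d_A$ is constant along a trajectory while it stays in $W\cap[\|q\nu\|\ge1/2]$.

Take $\Theta:E\times H\to E$ from Theorem 3.1. Call $(x,w)$ and $(x',w')$ *related* if
$$\Theta(q'x,w)=\Theta(q'x',w')\quad\text{and}\quad x'=\tau_{q'(x'-x)}(x).$$
This relation is reflexive and symmetric.

Given $(x,w)$ and $\mu\ge0$, exactly one related pair has $\|w'\|=\mu$. Indeed, the first equation determines $(q'x',w')$, and the second then determines $x'$. Write $x'=T(x,w,\mu)$. By Theorem 3.1,
$$\|q'(x'-x)\|\le C\,\big|\mu-\|w\|\big|.$$
Hence there is $c_0>0$ such that $(x',w')$ is a Lipschitz function of $(x,w,\mu)$ for $\|w\|,\mu\le c_0$. None of these constants depends on $c$.

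Let $(x,w)\in H[\alpha]$. For small $c$, the map $\mu\mapsto\beta(T(x,w,\mu))$ is a $\frac12$-contraction of $[0,c_0]$. So exactly one point of $H[\beta]$ is related to $(x,w)$, and it depends on $(x,w)$ in a Lipschitz way. The same holds with $\alpha$ and $\beta$ exchanged. By symmetry, the relation is a bi-Lipschitz bijection $H[\alpha]\to H[\beta]$.

Since $T(x,w,\alpha(x))=x$, the fixed point satisfies $|\mu-\alpha(x)|\le2|\beta(x)-\alpha(x)|$. Thus the trajectory from $x$ to $x'$ has length at most
$$C|\beta(x)-\alpha(x)|\le Cc\lambda(x).$$
If $\alpha(x)=\beta(x)$, then $x'=x$. Otherwise, for small $c$, there are two cases.

- If $d_A(x)\in[\delta_1-\eta,\delta_2+\eta]$, then by (4.1) the trajectory stays in $W\cap[\|q\nu\|\ge1/2]$.
- If not, then $d_A$ stays outside $[\delta_1,\delta_2]$ along the trajectory.

In all cases $\rho(x')=\rho(x)$. The composition of the bijections moves $x$ by at most $C'c\lambda(x)$, because $\lambda$ is Lipschitz. □

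**Corollary 4.1.** *Let $A$ be uniformly $r$-prox-regular, let $0<\delta<r$, and put $\Sigma=[d_A=\delta]$.*

(i) *$A_\delta$ is bi-Lipschitz homeomorphic to the parallel surface $\{(x,w):d_A(x)^2+\|w\|^2=\delta^2\}$ of $A\times\{0\}$. In particular $\mathbb B\cong\mathbb S$.*

(ii) *For $Z=A_\delta$ or $Z=\Sigma$, there are bi-Lipschitz bijections $Z\times\mathbb B\to Z$ and $Z\times[0,1]\to Z$ homotopic to the projections.*

(iii) *$\Sigma$ is bi-Lipschitz homeomorphic to a parallel body of $\Sigma$.*

*Proof.* Take $\delta_1<\delta<\delta_2$. For $Z=A_\delta$ or $\Sigma$, Theorem 4.1 gives $Z[\lambda]\cong Z$. For small $\varepsilon$ this map is homotopic to the projection, by applying $p_Z$ to the linear homotopy.

(i) With $\lambda=(\delta-d_A)_+$ we obtain $A_\delta\cong\{(x,w):d_A(x)+\|w\|=\delta\}$. The map
$$(x,w)\mapsto\big(p_A(x)+t(x-p_A(x)),\ tw\big),\qquad t=\delta\big(d_A(x)^2+\|w\|^2\big)^{-1/2},$$
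sends this set onto the parallel surface. Its inverse has the same form, with $t=\delta/(d_A(x)+\|w\|)$. Both maps are Lipschitz. The last assertion is the case $A=\{0\}$.

(ii) Take $\lambda=1$ and use $\mathbb B\cong\mathbb S$. The second bijection follows from the first, since $\mathbb B\times[0,1]\cong\mathbb B$ by a radial map.

(iii) This follows from (ii) and (2.2). □

**Proposition 4.1.** *If $S$ is bounded, solid and uniformly $r$-prox-regular, then $S\cong S_\delta$ for some $\delta\in\,]0,r[$.*

*Proof.* Put $D=[d_S\ge r]$ and $f=r^2-d_D^2$. The function $f+\|\cdot\|^2$ is convex. Since $d_D$ is bounded, $f$ is Lipschitz, with constant $L$ say.

By Theorem 2.1, $d_D=r-d_S$ on $[0<d_S<r]$. Also $d_D(z)\ge r+s$ whenever $z+s\mathbb B\subset S$. Hence $S=[f\le0]$, and $[f\le b]$ is a parallel body of $S$ for $0<b<r^2$.

With $\alpha$ as in Definition 2.1, put $t=\min\{1,r\alpha/8\}$ and $a=r\alpha t/4$. Suppose $|f(x)|\le2a$. Then $d_S(x)\le2a/r\le t$. By solidity there is $z$ with $\|z-x\|\le2t$ and $f(z)\le-2r\alpha t$. For $\xi\in\partial f(x)$,
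$$\langle\xi,z-x\rangle\le f(z)-f(x)+\|z-x\|^2\le-r\alpha t.$$
So $\|\xi\|\ge m:=r\alpha/2$.

Fix $0<\mu\le\min\{1/4,a/L^2\}$. Let $J(x)$ minimize $f+\|\cdot-x\|^2/(2\mu)$, and put
$$v(x)=(x-J(x))/\mu\in\partial f(J(x)).$$
The field $v$ is Lipschitz and bounded by $L$. On $[|f|\le a]$ we have $|f(J(x))|\le2a$, so $\|v\|\ge m$. The monotonicity of $\partial f+2I$ gives
$$\langle\xi,v(x)\rangle\ge(1-2\mu)\|v(x)\|^2\qquad\text{for }\xi\in\partial f(x).$$

Thus $f$ is nondecreasing along the flow of $v$, and it increases at rate at least $m^2/2$ in $[|f|\le a]$. The time needed to pass from $x\in[|f|\le a/2]$ to the level $s\in[-a/2,a/2]$ is therefore bounded and Lipschitz in $(x,s)$. This gives
$$[|f|\le a/2]\cong[f=0]\times[-a/2,a/2],$$
with $f$ as second coordinate. Stretch $[-a/2,0]$ affinely onto $[-a/2,a/2]$, and use the identity on $[f\le-a/2]$. By (L4), $S\cong[f\le a/2]$. □

## 5. Lipschitz classification

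Let $\mathcal M$ be the class of metric spaces bi-Lipschitz homeomorphic to a parallel body of a *bounded* uniformly prox-regular subset of $H$. By Corollary 4.1, parallel surfaces define the same class. By Proposition 4.1, $\mathcal M$ contains all bounded solid uniformly prox-regular sets.

In a disjoint union we place different summands at a fixed distance that exceeds their diameters. The class $\mathcal M$ is closed under countable disjoint unions of copies of finitely many of its members. To see this, rescale the corresponding sets $A^i$ so that $\delta=1$, and let $r>1$ be a common constant. For an orthonormal sequence $(e_i)$, the set $\bigcup_iA^i\times\{2re_i\}$ is bounded and satisfies (2.1). By Corollary 4.1(i), its parallel surface is the required union.

**Definition 5.1.** A map $i:P\to Q$ is a *collared embedding* if there is a bi-Lipschitz embedding $c:P\times[0,1]\to Q$ with $c(\cdot,0)=i$ whose *collar function* is Lipschitz on $Q$. This function equals $t$ at $c(p,t)$ and $1$ off the image of $c$.

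**Lemma 5.1.** *If $P,Q\in\mathcal M$, then every Lipschitz map $f:P\to Q$ is homotopic to a collared embedding.*

*Proof.* We may take $P=\Sigma=[d_A=\delta]$ and $Q=A'_{\delta'}$. After a homotopy, $f(\Sigma)\subset A'$. Choose $\eta<\delta'$ as in (2.2), and a ball $B'$ containing $\Sigma_\eta$. Let $B_\eta$ be the ball of radius $\eta$ in $H\times\mathbb R$. The map
$$k:\Sigma\times B_\eta\to Q\times B',\qquad k(x,v,s)=\big(f(x)+v,\ x+s\nu(x)\big),$$
is a bi-Lipschitz embedding.

The function equal to $\|(v,s)\|$ on the image of $k$ and to $\eta$ elsewhere is Lipschitz. Indeed, it is
$$(y,z)\mapsto\min\Big\{\eta,\ \big(\|y-\tilde f(z)\|^2+d_\Sigma(z)^2\big)^{1/2}\Big\},$$
where $\tilde f$ is a Lipschitz extension of $f\circ p_\Sigma$ from $\Sigma_\eta$.

Put $Z=[\delta\le d_A\le\delta+\eta]$ and $\lambda=\min\{\eta,(d_A-\delta)_+\}$. The map $(x,w)\mapsto(x+\|w\|\nu(x),w)$ identifies $\Sigma\times B_\eta$ with $Z[\lambda]$. Theorem 4.1 and (2.2) then give
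$$\Sigma\times B_\eta\cong\Sigma\times[0,\eta].$$
This bijection fixes $\Sigma\times\{0\}$ pointwise, and its second coordinate is $\|w\|$. Hence $x\mapsto(f(x),x)$ is a collared embedding into $Q\times B'$. Compose it with the bijection of Corollary 4.1(ii). □

**Lemma 5.2.** *Let $P,Q\in\mathcal M$ and let $i,j:P\to Q$ be homotopic collared embeddings. Then $h\circ i=j$ for some bi-Lipschitz bijection $h$ of $Q$ homotopic to the identity.*

*Proof.* We may take $Q=\Sigma=[d_A=\delta]\subset\frac12\mathbb B$.

*Step 1. There is a bi-Lipschitz bijection $g_i:\Sigma\times\mathbb B\to\Sigma$, homotopic to the projection, with $g_i(i(p),0)=i(p)$.*

Let $\lambda$ be the collar function, extended to a bounded nonnegative Lipschitz function on $H$. Put
$$Y=\{(x,w)\in\Sigma\times H:\|w\|\le\lambda(x)\}.$$

Cut the square $[0,1]^2$ along the diagonal from $(1,0)$ to $(0,1)$. Send the vertex $(0,1)$ to $(\frac12,\frac12)$, fix the other vertices, and extend affinely. This maps the square onto the triangle $\{0\le s\le t\le1\}$ and fixes the edges $s=0$ and $t=1$. Writing it as $(t,s)\mapsto(t',s')$, we have $s'\asymp s$.

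By (L5), the map $(t,sb)\mapsto(t',s'b)$, $b\in\mathbb S$, is a bi-Lipschitz bijection from $[0,1]\times\mathbb B$ onto $\{(t,w):\|w\|\le t\le1\}$. Apply it in the collar coordinates and extend by the identity. The resulting map and its inverse move points over level $t$ by at most $C(1-t)$. So (L4) gives $\Sigma\times\mathbb B\cong Y$.

Next take a bi-Lipschitz bijection $\gamma:\mathbb B\to\mathbb S$. By (L5), the map $(x,\lambda(x)z)\mapsto(x,\lambda(x)\gamma(z))$ gives $Y\cong\Sigma[\lambda]$. Finally, $\Sigma[\lambda]\cong\Sigma$ by Theorem 4.1. The composition $g_i$ sends $(i(p),0)$ to $i(p)$. Each of the three maps preserves the $\Sigma$-coordinate up to homotopy.

*Step 2. For small $u\in H$, the maps $\Phi_u(x)=p_\Sigma(x+u)$ are uniformly bi-Lipschitz bijections of $\Sigma$.*

Let $\vartheta$ be a Lipschitz cutoff equal to $1$ on $\Sigma$ and supported in $\Sigma_{\eta/2}$, with $\eta$ as in (2.2). Extend $\nu$ from $\Sigma_\eta$ to a bounded Lipschitz map. Put $y=x+\vartheta(x)u$ and
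$$\widetilde\Phi_u(x)=y+\big(d_A(x)-d_A(y)\big)\nu(y).$$
This map preserves $d_A$ and equals $\Phi_u$ on $\Sigma$. Since
$$d_A(y)-d_A(x)=\int_0^1\big\langle\nu(x+s\vartheta(x)u),\vartheta(x)u\big\rangle\,ds,$$
the Lipschitz constant of $\widetilde\Phi_u-\mathrm{id}$ is $O(\|u\|)$. Now apply (L2).

*Step 3.* For a Lipschitz map $\varphi:\Sigma\to\frac12\mathbb B$, the shear
$$k_\varphi(x,w)=\big(x,\ w+(1-\|w\|)\varphi(x)\big)$$
is a bi-Lipschitz bijection of $\Sigma\times\mathbb B$. From now on let $\varphi$ be an extension of $i\circ j^{-1}$ given by (L1).

Let $f_t$ be a homotopy from $i$ to $j$. For large $n$, the maps
$$u_l=(f_{l/n}-f_{(l-1)/n})\circ i^{-1},\qquad 1\le l\le n,$$
take values in a ball on which Step 2 applies. Extend them from $i(P)$ to $\mathbb B$ by (L1), and form the shear
$$k'(x,w)=\big(\Phi_{u_n(w)}\circ\dots\circ\Phi_{u_1(w)}(x),\ w\big).$$
Then $k=k_\varphi^{-1}k'k_{\mathrm{id}}$ acts by
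$$(i(p),0)\mapsto(i(p),i(p))\mapsto(j(p),i(p))\mapsto(j(p),0).$$
Each factor is homotopic to the identity; for $k'$, scale the $u_l$ to zero. Take $h=g_jkg_i^{-1}$. □

We shall glue bounded metric spaces along bi-Lipschitz identifications of closed subsets. To do so, rescale one metric so that the identification is nonexpansive, and take the quotient metric. Both pieces are then bi-Lipschitz embedded. A map on the union is Lipschitz exactly when it is Lipschitz on both pieces, so the order of successive gluings does not matter.

Let $E,V\in\mathcal M$ and let $u,v:E\to V$ be Lipschitz. By Lemma 5.1, the map $u\sqcup v:E\times\{0,1\}\to V$ is homotopic to a collared embedding $i_0\sqcup i_1$. Let $T(u,v)$ be the space obtained by attaching $E\times[0,1]$ to $V$ along this embedding. For empty $E$, put $T(u,v)=V$.

By Lemma 5.2, the space $T(u,v)$ depends only on the homotopy classes of $u$ and $v$, up to a bi-Lipschitz bijection that is homotopic to the identity on $V$.

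**Lemma 5.3** (Cancellation). *Suppose that $E=E'\sqcup K$ and $V=V'\sqcup K$, where $K,V'\in\mathcal M$ and $E'$ is empty or in $\mathcal M$. Suppose that $u|_K\simeq\mathrm{id}_K$ and $v(K)\subset V'$. Let $\pi:V\to V'$ be the identity on $V'$ and $v$ on $K$. Then*
$$T(u,v)\cong T(\pi u|_{E'},\pi v|_{E'}),$$
*by a map whose restriction to $V$ is homotopic to $\pi$.*

*Proof.* Let $Y$ be $V$ with only the cylinder over $K$ attached. Corollary 4.1(ii) gives a bi-Lipschitz bijection $g:K\times[0,1]\to K$ homotopic to the projection. Both $g(\cdot,0)$ and $i_0|_K$ are collared embeddings homotopic to the identity. By Lemma 5.2 we may assume that they are equal.

The summand $K$ of $V$ then merely prolongs the cylinder. After reparametrization, $Y$ is $V'$ with $K\times[-1,0]$ attached along $K\times\{0\}$ by $i_1|_K$. Together with the collar of $i_1|_K$, this cylinder forms a copy of $K\times[-1,1]$.

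Compress this copy by $t\mapsto(1+t)/2$ and extend by the identity. By (L4) we obtain a bi-Lipschitz bijection $h:Y\to V'$. Sliding along the cylinder shows that $h|_V\simeq\pi$.

The embedding of $E'\times\{0,1\}$ is still collared in $Y$, because its collar function extends by $1$ over the attached cylinder. Its composition with $h$ is therefore a collared embedding homotopic to $\pi u|_{E'}\sqcup\pi v|_{E'}$. Extend $h$ by the identity on $E'\times[0,1]$. □

**Theorem 5.1.** *Let $P,Q\in\mathcal M$. Every Lipschitz homotopy equivalence $f:P\to Q$ is homotopic to a bi-Lipschitz bijection.*

*Proof.* Let $g$ be a homotopy inverse of $f$. We consider countable graphs $\Gamma$ in which every vertex and every edge carries a copy of $P$ or $Q$. Each edge also carries two Lipschitz maps, one to the space at each end. Only finitely many different maps and homotopies will occur, so all constants are uniform. The disjoint unions of the edge spaces and of the vertex spaces define a space $T(\Gamma)$ as above.

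By Lemma 5.3, an edge whose map at one end is homotopic to the identity can be cancelled against the vertex at that end. The other maps into that vertex are then composed with the other map of the edge. Infinitely many edges can be cancelled at once, provided that the cancelled vertices are distinct and the opposite vertices remain.

At a vertex carrying $P$ we define three kinds of attachment.

- An *$f$-leaf* is an edge carrying $P$ that leads to a new $Q$-vertex. Its maps are $\mathrm{id}$ at the old vertex and $f$ at the new one.
- A *$g$-leaf* is an edge carrying $Q$ that leads to a new $P$-vertex. Both of its maps are $g$.
- A *fork* is an edge carrying $P$, with two identity maps, that leads to a new $P$-vertex $x$. The fork also includes an $f$-leaf and a $g$-leaf at $x$, whose ends we call $y$ and $z$.

Let $\Gamma_0$ be a single $P$-vertex $o$, and let $\Gamma_1$ be $o$ with one $f$-leaf. Then $T(\Gamma_0)=P$, and cancelling $o$ gives $T(\Gamma_1)\cong Q$. For $k=0,1$, let $\Gamma_k'$ be $\Gamma_k$ with countably infinitely many forks attached at $o$.

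Three cancellations remove all the forks.

1. Cancel each $x$ against its $f$-leaf. Now $o$ is joined to $y$ with maps $(\mathrm{id},f)$, and $y$ is joined to $z$ with maps $(fg,g)$.
2. Since $fg\simeq\mathrm{id}$, cancel each $y$ against the edge to $z$. Now $o$ is joined to $z$ with maps $(\mathrm{id},gf)$.
3. Since $gf\simeq\mathrm{id}$, cancel each $z$.

Hence $T(\Gamma_k')\cong T(\Gamma_k)$.

Alternatively, cancel each $x$ against its edge to $o$. For both values of $k$, the result is the vertex $o$ with countably infinitely many leaves of each kind. Therefore
$$P\cong T(\Gamma_0')\cong T(\Gamma_1')\cong T(\Gamma_1)\cong Q.$$
Every step but the last preserves the inclusion of the space at $o$ up to homotopy. The last step turns this inclusion into $f$. □

We can now state the main result.

**Theorem 5.2.** *Let $H$ be an infinite dimensional Hilbert space. Let each of $S,S'\subset H$ be either a bounded solid uniformly prox-regular set, or a parallel surface of a bounded uniformly prox-regular set. Then the following are equivalent:*

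(a) *$S$ and $S'$ are bi-Lipschitz homeomorphic;*

(b) *$S$ and $S'$ are uniformly homeomorphic;*

(c) *$S$ and $S'$ are uniformly homotopy equivalent.*

*Proof.* Clearly (a) implies (b), and (b) implies (c). Both sets belong to $\mathcal M$, so (c) implies (a) by Lemma 2.1(iii) and Theorem 5.1. □

**Remark 5.1.** 1– Solidity cannot simply be omitted. A point, a segment and a ball are all convex, yet no two of them are homeomorphic.

2– Ordinary homotopy equivalence does not suffice in (c). Let $\gamma(t)\in L^2(\mathbb R)$ be the translate by $t$ of a Gaussian. Then $\|\gamma(s)-\gamma(t)\|\asymp\min\{1,|s-t|\}$ and $\gamma''$ is bounded. So $A=\gamma(\mathbb R)$ is bounded and satisfies (2.1). Its parallel bodies are contractible. They are not bi-Lipschitz homeomorphic to $\mathbb B$, because paths in them from $\gamma(0)$ to $\gamma(n)$ have length at least a constant times $n$.

## 6. Applications to stability

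**Theorem 6.1.** *Let $S,S'$ be bounded, solid and uniformly $r$-prox-regular. If their Hausdorff distance $d$ is less than $r$, then $S\cong S'$.*

*Proof.* The maps $p_{S'}:S\to S'$ and $p_S:S'\to S$ are Lipschitz. Their compositions move points by at most $2d<2r$. By Lemma 2.1(i) they are homotopy inverses, and Theorem 5.1 applies. □

The threshold is sharp. In $\mathbb R\times H$, the sets $[-2r,2r]\times\mathbb B$ and $\{t:r\le|t|\le2r\}\times\mathbb B$ are solid and uniformly $r$-prox-regular. Their distance is $r$, and only the first is connected.

**Corollary 6.1.** *Let $A,A'$ be bounded uniformly prox-regular sets, not necessarily solid. Their parallel bodies are bi-Lipschitz homeomorphic if and only if $A$ and $A'$ are uniformly homotopy equivalent. For compact $A$ and $A'$, this is ordinary homotopy equivalence.*

*Proof.* Parallel bodies are solid and deformation retract onto the sets. Continuous maps on compact sets are uniformly continuous. □

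**Corollary 6.2.** *Let $S$ be bounded, solid and uniformly prox-regular.*

(i) *$S\cong\mathbb B$ if and only if $S$ is a uniformly continuous retract of $H$.*

(ii) *Any point of $S$ can be sent to any other point of the same component by a bi-Lipschitz bijection of $S$.*

*Proof.* (i) A bounded uniformly continuous retract of $H$ is uniformly contractible, so Theorem 5.2 applies. Conversely, let $h:S\to\mathbb B$ be a bi-Lipschitz bijection. Extend it to $H$ by (L1) and compose with $h^{-1}$.

(ii) We may replace $S$ by a parallel surface. There $\Phi_{y-x}(x)=y$ for nearby points $x$ and $y$. So the orbits of the group of bi-Lipschitz bijections are open, and hence also closed. □

## 7. Applications to fixed points and equilibrium

Recall from [5] that a *generalized equilibrium* of a field $F$ on $S$ is a point $x$ with $F(x)\in N^P(S;x)$. On compact sets such points are obtained from a nonzero Euler characteristic [5, 7]. The next result shows that no topological condition guarantees them, even approximately, for all Lipschitz fields on a bounded solid prox-regular set.

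**Theorem 7.1.** *Let $S$ be bounded, solid and uniformly $r$-prox-regular. There is a $2\pi$-periodic group $(\gamma_t)_{t\in\mathbb R}$ of uniformly bi-Lipschitz bijections of $S$ such that*
$$\|\gamma_t(x)-x\|\asymp|\sin(t/2)|\qquad\text{uniformly in }x\text{ and }t.$$
*In particular:*

(i) *$\gamma_\pi$ is a Lipschitz involution of $S$ with $\inf_{x\in S}\|\gamma_\pi(x)-x\|>0$;*

(ii) *there is a Lipschitz field $F:S\to H$ with $\inf_{x\in S}d\big(F(x),N^P(S;x)\big)>0$.*

*Proof.* By Corollary 4.1 and Proposition 4.1, $S\cong S\times\mathbb S$. Let $J$ be an orthogonal complex structure on $H$, and transport the group $(x,b)\mapsto(x,\exp(tJ)b)$ to $S$. This gives the estimate and (i).

For (ii), put $F=\gamma_t-\mathrm{id}$, with $t>0$ so small that $\|F\|\le r$. For $\xi\in N^P(S;x)$, inequality (2.1) gives $\langle\xi,F(x)\rangle\le\frac12\|\xi\|\,\|F(x)\|$. Hence
$$\|F(x)-\xi\|^2\ge\tfrac34\|F(x)\|^2,$$
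and the right side is bounded away from zero. □

**Remark 7.1.** For convex sets, Lipschitz self-maps without approximate fixed points are due to Lin and Sternfeld [14]. The new feature of (i) in that case is periodicity. Taking $S=\mathbb B$ shows that a Lipschitz involution of the Hilbert ball need not have a fixed point. For this question of metric fixed point theory see [8, 17].
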